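# Softmax Smoothing of Two-Bidder First-Price Auctions: Symmetric Equilibria Lose $\Theta(\lambda^{3/2})$ under Smooth Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the allocation rule of an auction by a softmax with temperature $\lambda$ makes first-order equilibrium learning possible, but it also moves the equilibrium. Kohring, Pieroth and Bichler bound the resulting loss by $O(\lambda)$ for bi-Lipschitz strategies. We study how far this can be improved in first-price auctions whose values are i.i.d. with a smooth positive density on $[0,1]$. For any fixed number of bidders and small $\lambda$, every exact symmetric equilibrium of the smoothed game has ex ante loss $\Omega(\lambda^{3/2})$ in the auction. This holds for a family of smoothings that includes softmax and Gaussian noise. For softmax, two bidders and a class of priors that includes the log-concave ones, we prove a matching upper bound without any regularity assumption on the strategies. For approximate equilibria, an example with two bidders and uniform values shows that the linear bound is optimal.

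## 1 Introduction

Bayesian Nash equilibria of auctions are rarely available in closed form, so they are often computed by gradient-based learning. Differentiating a simulated auction gives the wrong gradient, because utility jumps where a losing bid becomes a winning one.

Kohring et al. (2023) remove the jump with their *smooth market*, which divides the item among the bidders by a softmax with temperature $\lambda$. Their Theorem 4.6 says that an ex ante $\varepsilon$-equilibrium of this game is an $(\varepsilon+O(\lambda))$-equilibrium of the auction, provided that the strategies are strictly increasing and bi-Lipschitz. In a two-bidder example they see the ex ante utility error decay faster than linearly, and they conjecture that learning often does better than their bound suggests. The true rate matters, since a lower temperature makes sampled gradients noisier.

The loss of an equilibrium depends on how bidders adapt to the smoothing. The following example outlines the effect that determines the rate.

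**Example 1.1.** Let two bidders have uniform values on $[0,1]$. In the auction, the highest type bids $1/2$ and earns $1/2$. In a symmetric equilibrium of the smooth market, the envelope formula forces her to earn $1/2-O(\lambda^2)$. However, she now loses a share of order $\lambda$ to opponents who bid just below her. To compensate, the top bid must fall to $1/2-c\lambda$ or less. In the auction, a slightly higher bid then wins with certainty. Type $1-s$ gains about $c\lambda-s^2/2$ from placing it. So a mass of order $\sqrt\lambda$ of types gains an amount of order $\lambda$.

Our contribution has three parts. All concern first-price auctions whose values are i.i.d. with a smooth positive density, and all are for small $\lambda$.

1. **A lower bound.** For any fixed number of bidders, every exact symmetric equilibrium of the smooth market has ex ante loss $\Omega(\lambda^{3/2})$. Changing the noise distribution or the price rule, within the family of Section 4.1, does not help.
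2. **A matching upper bound.** For softmax and two bidders, the loss is $O(\lambda^{3/2})$ whenever the auction's equilibrium bid function has slope below $2$. This covers log-concave priors. The earlier theorem does not apply here, because exact symmetric equilibria of the smooth market are never strictly increasing.
3. **Optimality of the linear bound for approximate equilibria.** For two bidders with uniform values, no bound $K\varepsilon+o(\lambda)$ holds, even for strategies with slopes in $[1/4,2]$.

## 2 Related Work

Bichler et al. (2021) and Li and Wellman (2021) learn bid functions from zeroth-order gradient estimates. Suh et al. (2022) analyze the bias and variance of first-order estimates near discontinuities. The closest work is Kohring et al. (2023), from which we take the surrogate game and the error measures. To our knowledge, their linear bound is the best published guarantee for this surrogate. Xie et al. (2026) apply entropic smoothing to first-price pacing equilibria and obtain a square-root rate. Their setting is a convex program rather than a Bayesian game.

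The softmax allocation is also the contest success function of Hirshleifer (1989). Ewerhart (2017) gives conditions under which contests with small noise are payoff equivalent to the all-pay auction. In our setting equilibrium payoffs agree up to $O(\lambda^2)$, yet the incentive to deviate is of larger order.

Our proofs use the envelope formula of Myerson (1981) and a standard fixed-point argument for monotone strategies (compare Athey, 2001). The upper bound borrows the technique of energy estimates with nested cutoffs from elliptic regularity theory (Giaquinta, 1983).

## 3 Preliminaries

### 3.1 The Auction

There are $n\ge2$ risk-neutral bidders, who submit bids in $[0,1]$. The highest bidder wins and pays her bid. Ties are broken uniformly. We assume the following throughout.

**Assumption 3.1.** Values are i.i.d. with distribution function $F$ on $[0,1]$, whose density $f$ is positive and $C^\infty$ on $[0,1]$.

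The symmetric equilibrium of the auction (Krishna, 2009) has interim utility, bid function and top bid

$$U^*(v)=\int_0^vF(w)^{n-1}dw,\qquad \beta^*(v)=v-\frac{U^*(v)}{F(v)^{n-1}},\qquad b^*=1-U^*(1).$$

### 3.2 Measures of Error

Suppose all bidders use the strategy $\beta$. Let $u(v,b)$ be the expected utility in the auction of a bidder with value $v$ who bids $b$ instead. Her interim loss is $\ell(v)=\sup_bu(v,b)-u(v,\beta(v))$. We consider

$$\tilde\ell(\beta)=\int\ell\,dF,\qquad \ell_{\max}(\beta)=\sup_v\ell(v),\qquad L_2(\beta)=\Big(\int(\beta-\beta^*)^2dF\Big)^{1/2}.$$

The profile is an ex ante $\varepsilon$-equilibrium exactly when $\tilde\ell(\beta)\le\varepsilon$.

Positive constants $c,C$ may change from line to line. They may depend on $n$, $F$ and the smoothing, but not on $\lambda$ or on the choice of equilibrium. All estimates are for sufficiently small $\lambda$.

## 4 Equilibria of Smoothed Auctions

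### 4.1 A Family of Smoothings

Let $\eta_1,\dots,\eta_n$ be i.i.d. with a continuous positive density on $\mathbb R$ and with $\mathbb Ee^{\gamma|\eta_1|}<\infty$ for some $\gamma>0$. Let $\alpha\in[0,1]$. A *noise smoothing* gives bidder $i$ the share

$$x_i(b_1,\dots,b_n)=\Pr\big(b_i+\lambda\eta_i>b_j+\lambda\eta_j\text{ for all }j\ne i\big)$$

at the unit price $(1-\alpha)b_i+\alpha\max_jb_j$. Gumbel noise gives $x_i=e^{b_i/\lambda}/\sum_je^{b_j/\lambda}$ (McFadden, 1974). Together with $\alpha=1$, this is the smooth market of Kohring et al. (2023).

Let the opponents' bids $B_2,\dots,B_n$ be i.i.d. with distribution function $G$, and let $M$ be their maximum. The smoothed interim utility is

$$W(v,b)=(v-b)X(b)-R(b),$$

where $X(b)=\mathbb E\,x_1(b,B_2,\dots,B_n)$ and $R(b)=\alpha\,\mathbb E[(M-b)_+\,x_1(b,B_2,\dots,B_n)]$.

A strategy $\beta$ is a *symmetric equilibrium* of the smoothed game if $\beta(v)$ maximizes $W(v,\cdot)$ for every $v$ when $G$ is the bid distribution induced by $\beta$.

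**Proposition 4.1.** *Every noise smoothing has a symmetric equilibrium, and every symmetric equilibrium is nondecreasing. In the smooth market, every symmetric equilibrium bids $0$ on an interval of values of positive length.*

The proof is in Appendix A.

### 4.2 Approximation Quality

**Theorem 4.2.** *Let Assumption 3.1 hold, and fix $n\ge2$ and a noise smoothing. For small $\lambda$, every symmetric equilibrium $\beta$ of the smoothed game satisfies $\beta(1)\le b^*-c\lambda$ and*

$$\tilde\ell(\beta)\ge c\lambda^{3/2},\qquad L_2(\beta)\ge c\lambda^{3/2},\qquad c\lambda\le\ell_{\max}(\beta)\le C\lambda.$$

Appendix B proves this along the lines of Example 1.1. The next theorem shows that the exponent $3/2$ is attained.

**Theorem 4.3.** *Let Assumption 3.1 hold, let $n=2$, and suppose $(\beta^*)'<2$ on $[0,1]$. For small $\lambda$, every symmetric equilibrium $\beta$ of the smooth market satisfies*

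$$\tilde\ell(\beta)\le C\lambda^{3/2}.$$

*Moreover, $L_2(\beta)\le C_\theta\lambda^{3/2-\theta}$ for every $\theta>0$.*

*Proof Sketch.* Payoffs give sharp control only of the convolution of $G$ with the logistic density, which hides rapid oscillations of $G$. A bidder in the auction could exploit such oscillations. We exclude them with the first-order condition, written in a form that allows atoms and gaps in $G$. Its largest term is almost skew-symmetric and cancels in an energy estimate. What remains is coercive under the slope condition. Appendix C gives the full proof.

The slope condition holds when $F$ is log-concave. In that case $F(w)\le f(w)F(v)/f(v)$ for $w\le v$, so $(\beta^*)'=fU^*/F^2\le1$. Examples are the uniform, truncated normal and truncated exponential priors (Bagnoli and Bergstrom, 2005).

### 4.3 Consequences for the Temperature

In the setting of Theorem 4.3, the largest temperature at which symmetric equilibria meet a small target loss $\varepsilon$ has order $\varepsilon^{2/3}$. A linear bound would prescribe order $\varepsilon$. By Theorem 4.2, no other fixed noise smoothing improves the exponent as $\lambda\to0$.

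## 5 Approximate Equilibria

The oscillations that are excluded at exact equilibria can occur at approximate ones.

**Proposition 5.1.** *Consider the smooth market with two bidders and uniform values. For small $\lambda$ and every $\omega\ge1$, there is a smooth strategy $\beta$ with $1/4\le\beta'\le2$ such that*

1. *$(\beta,\beta)$ is an ex ante $C(\lambda^2+\lambda e^{-\omega})$-equilibrium of the smooth market;*
2. *$\tilde\ell(\beta)\ge c\lambda/\omega$.*

*The constants do not depend on $\omega$.*

The proof is in Appendix D. Given $K$, choose a fixed $\omega$ with $KCe^{-\omega}<c/\omega$. This shows that the bound $\varepsilon+O(\lambda)$ of Kohring et al. cannot be replaced by $K\varepsilon+o(\lambda)$, even under their hypotheses with fixed Lipschitz constants.

The choice $\omega=\ln(1/\lambda)$ gives an $O(\lambda^2)$-equilibrium with loss $\Omega(\lambda/\ln(1/\lambda))$. The proof also shows that $\beta^*$ is an $O(\lambda^2)$-equilibrium of this smooth market. Hence neither ex ante bound of Section 4.2 extends to all $O(\lambda^2)$-equilibria.

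## 6 Conclusion and Future Work

For two bidders with a smooth, positive, log-concave density, exact symmetric equilibria of the smooth market have ex ante loss $\Theta(\lambda^{3/2})$. The lower bound comes from a depressed top bid, and it persists for more bidders and other noise smoothings. We have not proved the upper bound for three or more bidders or without the slope condition. Asymmetric equilibria and the convergence of learning dynamics are also outside our results.

## A Proof of Proposition 4.1

For any bid distribution $G$, the function $W$ is continuous and $X$ is strictly increasing. The function $U(v)=\max_bW(v,b)$ is convex, and $X(b)$ is a subgradient at $v$ whenever $b$ is optimal for $v$. Hence every selection $\beta$ of optimal bids is nondecreasing, the optimal bid is unique for all but countably many $v$, and

$$U(v)=U(0)+\int_0^vX(\beta(w))\,dw.\tag{1}$$

If bid distributions converge weakly, the corresponding functions $W$ converge uniformly. The optimal bids then converge for almost every $v$. So the map from $G$ to the distribution of the optimal bid is weakly continuous on the probability measures on $[0,1]$. It has a fixed point by the Schauder–Tychonoff theorem.

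In the smooth market, $\partial x_1/\partial b_1=x_1(1-x_1)/\lambda$ lies in $[c_\lambda,1/\lambda]$ on $[0,1]^n$ for some $c_\lambda>0$. The unit price $\max(b,M)$ is nondecreasing in $b$ and at least $B_2$. Therefore

$$W(v,b)-W(v,0)\le b\,(v/\lambda-c_\lambda\mathbb EB_2).$$

If $\mathbb EB_2>0$, all sufficiently small values bid $0$. Otherwise $\beta=0$ on $[0,1)$. ∎

## B Proof of Theorem 4.2

Fix a symmetric equilibrium $\beta$, and let $B$ have its bid distribution $G$. We use three properties of noise smoothings.

- **(N1)** If $b_1$ is a highest bid, then $x_1\ge1/n$. Indeed, bidder 1 wins whenever $\eta_1$ is the largest noise.
- **(N2)** $\Pr(b_i+\lambda\eta_i>b_j+\lambda\eta_j)\le Ce^{-\gamma(b_j-b_i)/\lambda}$, by Markov's inequality.
- **(N3)** If $|b_1-\max_{j\ge2}b_j|\le\lambda$, then raising $b_1$ by $\lambda$ raises $x_1$ by at least $c$. To see this, restrict to the event that $|\eta_j|\le1$ for all $j\ge2$. The increase then turns a loss into a win when $\eta_1$ lies in a certain unit subinterval of $[-3,2]$.

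**Lemma B.1.** *Every closed interval of length $\lambda$ contains $B$ with probability at most $C\lambda$. Consequently, $\mathbb Ee^{-\gamma|B-y|/(2\lambda)}\le C\lambda$ for all $y$.*

*Proof.* Let $I=[s-\lambda,s]$ have the largest mass $m$. The maximum is attained by upper semicontinuity. Put $p=G(s)\ge m$. We may assume $p\ge C_0\lambda$ for a large constant $C_0$, since otherwise we are done. The other constants in this proof do not depend on $C_0$.

For $y\le s+\lambda$ and integers $j\ge0$ we have $G(y+j\lambda)\le(j+2)p$. Thus $\Pr(M\le y+j\lambda)\le((j+2)p)^{n-1}$. Summing over $j$ with (N2) gives

$$X(y)\le Cp^{n-1},\qquad R(y)\le C\lambda p^{n-1}\qquad(y\le s+\lambda).\tag{2}$$

Choose $v$ with $F(v)=p-m/2\ge p/2$. By monotonicity, $b=\beta(v)$ lies in $I$. By (N1), $X(\beta(w))\ge F(w)^{n-1}/n$ for all $w$. Since $U(0)\ge-R(0)$, (1) and (2) give

$$(v-b)X(b)\ge U(v)\ge cp^n-C\lambda p^{n-1}.$$

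For large $C_0$ it follows that $v-b\ge cp\ge\lambda$. In particular, $b+\lambda$ is a feasible bid.

We have $\Pr(M\in I)=p^{n-1}-(p-m)^{n-1}\ge mp^{n-2}$. By optimality of $b$, (N3) and (2),

$$0\ge(v-b)\big(X(b+\lambda)-X(b)\big)-\lambda X(b+\lambda)-R(b+\lambda)\ge cmp^{n-1}-C\lambda p^{n-1}.$$

So $m\le C\lambda$. The second claim follows by summing a geometric series. ∎

Let $Y(b)$ be the probability that $b$ wins the auction against $\beta$, so that $u(v,b)=(v-b)Y(b)$. Define

$$D(v)=\int_0^v\big(X(\beta(w))-F(w)^{n-1}\big)\,dF(w).$$

**Lemma B.2.** *The following bounds hold uniformly.*

1. *$|X-G^{n-1}|\le C\lambda$, $\ |X-Y|\le C\lambda$, and $0\le R\le C\lambda^2$.*
2. *$0\le D\le C\lambda^2$ and $D(1)=0$.*
3. *$|U-U^*|\le C\lambda^2$.*
4. *$|\beta-\beta^*|\le C\lambda$ on $[1/2,1]$, and on all of $[0,1]$ if $n=2$.*

*Proof.* (1) By (N2), the noisy comparison of $b$ with $B_j$ disagrees with the event $B_j\le b$ with conditional probability at most $Ce^{-\gamma|B_j-b|/\lambda}$. Lemma B.1 gives the first bound. The second follows because atoms of $G$ have mass $O(\lambda)$. For the third, use (N2), Lemma B.1 and $ze^{-\gamma z/\lambda}\le C\lambda e^{-\gamma z/(2\lambda)}$ for $z\ge0$.

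(2) By symmetry, $nD(v)$ is the probability that the bidder with the highest noisy bid has value at most $v$ while some other bidder has value above $v$. If $v_i\le v<v_j$, then $B_i\le\beta(v)\le B_j$. By (N2), a union bound and independence,

$$D(v)\le C\big(\mathbb Ee^{-\gamma|B-\beta(v)|/\lambda}\big)^2\le C\lambda^2.$$

(3) We have $-R(0)\le U(0)\le0$. By Equation (1) and integration by parts,

$$U(v)-U^*(v)=U(0)+\frac{D(v)}{f(v)}-\int_0^vD\,(1/f)'\,dw=O(\lambda^2).$$

(4) Parts 1 and 3 give $(v-\beta(v))X(\beta(v))=U^*(v)+O(\lambda^2)$. Also, $|G(\beta(v))-F(v)|$ is at most the mass of an atom, so $X(\beta(v))=F(v)^{n-1}+O(\lambda)$. Since $U^*=(v-\beta^*)F^{n-1}$, we obtain

$$|\beta(v)-\beta^*(v)|\,X(\beta(v))\le C(\lambda^2+\lambda v).$$

This proves the claim on $[1/2,1]$. If $n=2$, it proves the claim for $v\ge C_1\lambda$ with $C_1$ large, because there $X(\beta(v))\ge cv$. For smaller $v$, both bids are $O(\lambda)$ by monotonicity. ∎

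**The top bid.** Let $\bar b=\beta(1)$. By Lemma B.2(4), all values in $[1-\lambda,1]$ bid at least $\bar b-C_2\lambda$. Hence

$$1-X(\bar b)\ge\Pr(v_2\ge1-\lambda)\Pr(\eta_2-\eta_1>C_2)\ge c\lambda.$$

On the other hand, $(1-\bar b)X(\bar b)\ge U(1)\ge1-b^*-C\lambda^2$. Since $1-b^*>0$, we conclude that $\bar b\le b^*-c_0\lambda$ for some $c_0>0$.

It follows that $\beta^*-\beta\ge c_0\lambda/2$ on an interval $[1-c\lambda,1]$. This gives $L_2(\beta)\ge c\lambda^{3/2}$.

**The losses.** In the auction, every bid above $\bar b$ wins. Moreover, $v-b^*-U^*(v)=-\int_v^1(1-F^{n-1})\,dw$. Therefore

$$\sup_bu(v,b)\ge v-\bar b\ge U^*(v)+c_0\lambda-C(1-v)^2.\tag{3}$$

The utility from following $\beta$ is

$$u(v,\beta(v))=U^*(v)+O(\lambda^2)+(v-\beta(v))\,(Y-X)(\beta(v)).$$

The last term can have order $\lambda$, so we average it over $[1-t,1]$, where $\lambda\le t\le1/2$. The winner of the auction can have value above $1-t$ only if the highest value is above $1-t$. Hence

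$$\int_{1-t}^1(Y-X)(\beta(v))\,dF\le\int_{1-t}^1\big(F(v)^{n-1}-X(\beta(v))\big)\,dF=D(1-t)\le C\lambda^2.$$

On this interval, $v-\beta(v)=1-b^*+O(t)$ and $|Y-X|\le C\lambda$. Together with (3), this yields

$$\int_{1-t}^1\ell\,dF\ge c\lambda t-C(t^3+\lambda t^2+\lambda^2).$$

For $t=c_1\sqrt\lambda$ with $c_1$ small, the right side is at least $c\lambda^{3/2}$. This bounds $\tilde\ell$ from below. Dividing by the mass of the interval gives $\ell_{\max}\ge c\lambda$. Finally, $|u-W|\le C\lambda$ by Lemma B.2(1), so $\ell_{\max}\le C\lambda$. ∎

## C Proof of Theorem 4.3

### C.1 Two Facts about the Kernels

Let $\sigma(z)=1/(1+e^{-z})$ and $k=\sigma'$. The Fourier transform of the logistic density $k$ is $\hat k(\omega)=\pi\omega/\sinh(\pi\omega)$. For a kernel $K$, write $K_\lambda(b)=\lambda^{-1}K(b/\lambda)$.

Let $\rho(z)=(-z)_+\sigma(z)$, so that $R(b)=\lambda\,\mathbb E\rho((b-B)/\lambda)$. The distributional derivative $\nu=\rho''$ consists of an atom at $0$ and an exponentially decaying density. Its total mass and first moment vanish. Let $\nu_\lambda$ be its image under $z\mapsto\lambda z$. Then $R$ is Lipschitz, and

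$$X=k_\lambda*G,\qquad R'=\nu_\lambda*G\quad\text{a.e.}$$

**Lemma C.1.** *For real $w\in L^2(\mathbb R)$, we have $\int w\,(\nu_\lambda*w)\le\frac12\int w^2$.*

*Proof.* For $\omega>0$, integration by parts gives

$$\int_0^\infty\sigma(-z)\sin(\omega z)\,dz=\frac{1-\hat k(\omega)}{2\omega}=\frac1{2\omega}-\frac\pi{2\sinh\pi\omega}.$$

The derivative of the left side is $\operatorname{Re}\hat\rho(\omega)$. Since $1/\sinh$ is decreasing, $\operatorname{Re}\hat\rho(\omega)\ge-1/(2\omega^2)$. Thus the even function $\operatorname{Re}\hat\nu=-\omega^2\operatorname{Re}\hat\rho$ is at most $1/2$. Plancherel's theorem finishes the proof. ∎

Put $\Lambda=\ln^2(1/\lambda)$.

**Lemma C.2.** *Let $K$ be $k$ or $z^jk'(z)$ for an integer $j\ge0$, and let $N\ge2$ be an integer. There is a kernel $H$ with*

$$|H(z)|\le C\Lambda(1+|z|)^{-N},\qquad\|K-H*k\|_{L^1}\le C\lambda^{10},$$

*where $C$ depends only on $K$ and $N$.*

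*Proof.* The function $\hat k'/\hat k=1/\omega-\pi\coth\pi\omega$ is smooth, and it and all its derivatives are bounded. The transform of $z^jk'$ is a constant multiple of $(\omega\hat k)^{(j)}$. By induction on $j$, we get $\hat K=\mu\hat k$, where $\mu$ and each of its derivatives are $O(1+|\omega|)$.

Let $\tau$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\Omega=5\ln(1/\lambda)$ and $\hat H(\omega)=\mu(\omega)\tau(\omega/\Omega)$. Then $\hat H$ and each of its derivatives have $L^1$ norm $O(\Omega^2)$, which gives the first bound.

The transform of $K-H*k$ and its first two derivatives vanish for $|\omega|<\Omega$ and are $O(e^{-2|\omega|})$. Hence $(1+z^2)\,|(K-H*k)(z)|\le Ce^{-2\Omega}=C\lambda^{10}$. ∎

### C.2 An Equation for the Error

The functions $F(v)/v$ and $U^*(v)/v^2$ are smooth and positive on $[0,1]$. So $\beta^*$ is smooth, and $(\beta^*)'=fU^*/F^2$ is positive on $[0,1]$.

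Let $\varphi^*$ be the inverse of $\beta^*$. Let $G^*$ be the distribution function of $\beta^*(v)$, and let $g^*$ be its density, which is smooth and positive on $[0,b^*]$. On this interval define

$$a(b)=\varphi^*(b)-b,\qquad q(b)=(\varphi^*)'(b)=\frac{g^*(b)}{f(\varphi^*(b))}.$$

Then $ag^*=G^*$ and $0\le a(b)\le Cb$. The slope condition says that $\min q>1/2$.

Put

$$\Delta=G-G^*,\qquad h=k_\lambda*\Delta,\qquad J(r)=[r,b^*-r],\qquad\delta(b)=\min(b,b^*-b).$$

By Theorem 4.2, $\Delta$ vanishes outside $[0,b^*]$. By Lemma B.2(4), $|\Delta|\le C\lambda$. Hence $|h|\le C\lambda$ and $|h'|\le C$.

To handle atoms and gaps of $G$, define the *slack* of a bid by

$$S(b)=\min_{v\in[0,1]}\big(U(v)-W(v,b)\big).$$

This function is nonnegative, Lipschitz and bounded by a constant. It vanishes at every bid $\beta(v)$, so $S\,dG=0$.

Fix $\theta\in(0,1/2)$. From here on, constants may depend on $\theta$.

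**Lemma C.3.** *Let $t\ge c\lambda^{1-\theta}$. On $J(t)$ we have*

$$b\,|h(b)|\le C\big(S(b)+\lambda^2\big)\tag{4}$$

*and, almost everywhere,*

$$S'+q\Delta-\nu_\lambda*\Delta=-ah'+h-\frac{\Delta h'}{f(\varphi^*)}+O(\lambda^2).\tag{5}$$

*Proof.* The kernels have exponential tails, $k$ is an even probability density, and $\nu$ annihilates affine functions. Taylor expansion of $G^*$ and $g^*$ therefore gives, on $J(t)$,

$$X=G^*+h+O(\lambda^2),\qquad X'=g^*+h'+O(\lambda^2),\qquad R'=\nu_\lambda*\Delta+O(\lambda^2).\tag{6}$$

Replacing $U$ by $U^*$ changes $S$ by $O(\lambda^2)$. After this replacement, the minimum is attained where $F(v)=X(b)$. With $Q=\beta^*\circ F^{-1}$, we get

$$S(b)=X(b)\big(b-Q(X(b))\big)+O(\lambda^2).$$

The map $Q$ is bi-Lipschitz, and $b=Q(G^*(b))$. On $J(t)$ we also have $X(b)\ge cb$. Together with (6), this proves (4).

Next, the derivative of $v\mapsto U(v)-W(v,b)$ is $X(\beta(v))-X(b)$ almost everywhere. So the minimum defining $S(b)$ is attained at $\varphi(b)=F^{-1}(G(b))$. The nonnegative function $y\mapsto U(\varphi(b))-W(\varphi(b),y)-S(y)$ thus vanishes at $y=b$. Wherever $S$ and $R$ are differentiable, it follows that

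$$S'=X+R'-(\varphi-b)X'.$$

Substitute (6) and $\varphi-b=a+\Delta/f(\varphi^*)+O(\lambda^2)$. The terms $G^*$ and $ag^*$ cancel, which leaves (5). ∎

### C.3 The Interior Estimate

**Lemma C.4.** *For $\lambda^{1-\theta}\le L\le b^*/4$, we have $\int_{J(L)}\Delta^2\le C\lambda^{4-\theta}/L$.*

*Proof.* Let $N_0=\lceil8/\theta\rceil$ and $t=L/(2N_0+1)$. Define

$$A(r)=\int_{J(r)}(S+\Delta^2)\,db.$$

Fix $r\in\{t,3t,\dots,(2N_0-1)t\}$ and put

$$\mathcal E=\Lambda\frac\lambda tA(r)+\Lambda\lambda^2\sqrt{A(r)/t}+\lambda^{10}.$$

We will show that $A(r+2t)\le C\mathcal E$.

Choose a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $J(r+2t)$, supported in $J(r+t)$, and with $|\zeta^{(j)}|\le C_jt^{-j}$. Let $\chi=\zeta^2$. We multiply (5) by $\chi\Delta$ and integrate.

*Step 1: the left side.* Integration by parts and $S\,dG=0$ give

$$\int\chi\Delta S'=\int\chi Sg^*-\int\chi'\Delta S\ge c\int\chi S-C\frac\lambda tA(r).$$

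The difference between $\int\chi\Delta\,(\nu_\lambda*\Delta)$ and $\int\zeta\Delta\,(\nu_\lambda*(\zeta\Delta))$ is, in absolute value, at most

$$\frac Ct\int|y|\int_{J(r+t)}|\Delta(b)\Delta(b-y)|\,db\;|\nu_\lambda|(dy)\le C\frac\lambda tA(r)+C\lambda^{10}.$$

Here we used Cauchy–Schwarz for $|y|\le t$ and the exponential tail of $\nu$ for $|y|>t$. By Lemma C.1, the integrated left side is therefore at least

$$c\int\chi S+\big(\min q-\tfrac12\big)\int\chi\Delta^2-C\mathcal E\ \ge\ cA(r+2t)-C\mathcal E.$$

*Step 2: a bound for smooth kernels.* We claim that every kernel $K$ from Lemma C.2 satisfies

$$\int_{J(r+t)}\frac b{\delta}\,|\Delta|\,\big(|K_\lambda*\Delta|+\lambda^2\big)\,db\le C\mathcal E.\tag{7}$$

By that lemma, $K_\lambda*\Delta=H_\lambda*h+O(\lambda^{10})$. Let $b\in J(r+t)$. If $N$ is large, points at distance more than $t$ from $b$ contribute $O(\lambda^{10})$ to $(H_\lambda*h)(b)$. Every other point $y$ lies in $J(r)$ and satisfies $b\le2y$. So (4) gives

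$$b\,|(K_\lambda*\Delta)(b)|\le C\big(|H_\lambda|*(S\mathbf 1_{J(r)})\big)(b)+C\Lambda\lambda^2.$$

Multiply by $|\Delta|/\delta$ and integrate. For the first term, use $|\Delta|/\delta\le C\lambda/t$ and $\|H_\lambda\|_{L^1}\le C\Lambda$. For the terms containing $\lambda^2$, use Cauchy–Schwarz and $\int_{J(r)}\delta^{-2}\le2/t$. This proves (7).

*Step 3: the right side.* We have $b/\delta\ge1$ and $|\Delta h'|\le C\lambda|h'|=C|(k')_\lambda*\Delta|$. So (7) bounds the contributions of the last three terms of (5).

For the remaining term, let $\psi=\chi a$. Since $(k_\lambda)'$ is odd,

$$\int\psi\Delta h'=\frac12\iint\big(\psi(b)-\psi(y)\big)\,(k_\lambda)'(b-y)\,\Delta(b)\Delta(y)\,dy\,db.$$

Where $\chi$ is not locally constant, $\delta\le L\le Ct$. Together with $a\le Cb$, the product rule gives $|\psi^{(j)}(b)|\le C_jb\,\delta(b)^{-j}$ on $J(r+t)$. Outside this interval, $\psi$ vanishes.

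Expand $\psi(y)$ around $b$ with a Taylor remainder of order $P=\lceil11/\theta\rceil$. The remainder contributes $O(t^{-P}\lambda^{P-1})=O(\lambda^{10})$. The term of order $j$, for $1\le j<P$, is a constant multiple of

$$\lambda^{j-1}\int\psi^{(j)}\,\Delta\,\big((z^jk')_\lambda*\Delta\big).$$

Since $\lambda^{j-1}|\psi^{(j)}|\le Cb/\delta$, this is $O(\mathcal E)$ by (7). Hence $A(r+2t)\le C\mathcal E$.

*Step 4: iteration.* We have $\lambda/t\le C\lambda^\theta$, and $\Lambda$ grows more slowly than any power of $1/\lambda$. Applying the AM–GM inequality to the middle term of $\mathcal E$ gives, for small $\lambda$,

$$A(r+2t)\le\lambda^{\theta/2}A(r)+C\lambda^{4-\theta}/t.$$

Start from $A(t)\le C$ and apply this $N_0$ times. The result is $A(L)\le C\lambda^4+C\lambda^{4-\theta}/t$, which proves the lemma. ∎

### C.4 The Ex Ante Loss

At the profile $(\beta,\beta)$, the auction and the smooth market have the same revenue. The auction has at least as much welfare: it gives the item to the higher value when the bids differ, and both rules split it equally at a tie. By symmetry and Lemma B.2(3),

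$$\int u(v,\beta(v))\,dF\ge\int U\,dF\ge\int U^*dF-C\lambda^2.\tag{8}$$

Since $G(b^*)=1$, the best-response utility of value $v$ is at most the supremum of $(v-b)G(b)$ over $0\le b\le\min(v,b^*)$. For such $b$, put $w=\varphi^*(b)$. As $(U^*)''=f\ge c$,

$$(v-b)G^*(b)=U^*(w)+(v-w)F(w)\le U^*(v)-c_2\big(b-\beta^*(v)\big)^2$$

for some $c_2>0$. For $Z\subseteq[0,b^*]$, define

$$\Gamma_Z(y)=\sup_{b\in Z}\big(\Delta(b)-c_2(b-y)^2\big)_+,$$

with $\Gamma_\emptyset=0$. Then $\sup_bu(v,b)\le U^*(v)+\Gamma_{[0,b^*]}(\beta^*(v))$. With (8) and the boundedness of $g^*$, this gives

$$\tilde\ell(\beta)\le C\int\Gamma_{[0,b^*]}(y)\,dy+C\lambda^2.\tag{9}$$

Because $\Delta\le C\lambda$, the function $\Gamma_Z$ vanishes outside the $C\sqrt\lambda$-neighborhood $Z^+$ of $Z$.

Take $\theta=1/20$, and let $Z\subseteq J(2L)$ with $\sqrt\lambda\le L\le b^*/4$. For $s>0$, let $Z_s=\{b\in Z:s<\Delta(b)\le2s\}$. This set is empty unless $s\le C\lambda$.

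Since $G$ is nondecreasing, each $b\in Z_s$ satisfies $\Delta\ge s/2$ on $[b,b+\kappa s]\subseteq J(L)$, where $\kappa=1/(2\max g^*)$. So a maximal $\kappa s$-separated subset of $Z_s$ has at most $Cs^{-3}\int_{J(L)}\Delta^2$ points. The function $\Gamma_{Z_s}$ is at most $2s$ and vanishes farther than $C\sqrt s$ from these points. Hence

$$\int\Gamma_{Z_s}\le Cs^{-3/2}\int_{J(L)}\Delta^2.$$

Sum over $s=s_0,2s_0,4s_0,\dots$ and apply Lemma C.4. For every $s_0>0$, we obtain

$$\int\Gamma_Z\le s_0|Z^+|+C\lambda^{79/20}L^{-1}s_0^{-3/2}.\tag{10}$$

Now cover $[0,b^*]$ by three sets.

- For $Z=\{\delta\le2\lambda^{1/2}\}$, we have $\Gamma_Z\le C\lambda$ and $|Z^+|\le C\sqrt\lambda$.
- For $Z=\{2\lambda^{1/2}\le\delta\le2\lambda^{1/5}\}$, use (10) with $L=\lambda^{1/2}$ and $s_0=\lambda^{13/10}$. Here $|Z^+|\le C\lambda^{1/5}$.
- For $Z=\{\delta\ge2\lambda^{1/5}\}$, use (10) with $L=\lambda^{1/5}$ and $s_0=\lambda^{3/2}$.

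In each case $\int\Gamma_Z\le C\lambda^{3/2}$. By (9), $\tilde\ell(\beta)\le C\lambda^{3/2}$.

### C.5 The Distance to Equilibrium

Both $\beta(v)$ and $\beta^*(v)$ lie in $[0,b^*]$, where $g^*\ge c$. So the integral of $|G^*(b)-F(v)|$ over the bids between them is at least $c(\beta(v)-\beta^*(v))^2$. If $b$ lies strictly between them, then $F(v)$ lies between $G(b)$ and $G^*(b)$. Integrating against $dF(v)$ and applying Fubini's theorem gives $L_2(\beta)^2\le C\int\Delta^2$.

For any $\theta\in(0,1/2)$, apply Lemma C.4 with $L=\lambda^{1-\theta}$, and use $|\Delta|\le C\lambda$ outside $J(L)$. This gives $\int\Delta^2\le C_\theta\lambda^{3-\theta}$ and completes the proof of Theorem 4.3. ∎

## D Proof of Proposition 5.1

Here $G^*(b)=2b$ on $[0,1/2]$. Fix a smooth nonzero function $\zeta$ with values in $[0,1]$ and support in $[1/8,3/8]$. Put

$$\xi=\omega/\lambda,\qquad\Delta(b)=\zeta(b)\sin(\xi b)/\xi,\qquad G=G^*+\Delta.$$

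For small $\lambda$, we have $1/2\le G'\le4$ on $[0,1/2]$. Let $\beta$ be the inverse of $G$ on this interval. Then $1/4\le\beta'\le2$.

**Utility at the profile.** In both games the revenue is $\int_0^{1/2}(1-G^2)\,db=1/3+O(\xi^{-2})$, by one integration by parts. The welfare of the auction is $2/3$. That of the smooth market is smaller by at most

$$\mathbb E\big[|v_1-v_2|\,e^{-|v_1-v_2|/(4\lambda)}\big]\le C\lambda^2.$$

So each bidder earns $1/6+O(\xi^{-2})$ in the auction and at least $1/6-C\lambda^2$ in the smooth market.

**Deviations in the smooth market.** Let $h=k_\lambda*\Delta$. We have $|\hat\Delta(y)|\le(|\hat\zeta(y-\xi)|+|\hat\zeta(y+\xi)|)/(2\xi)$. Splitting the Fourier inversion integral at $|y|=\xi/2$ gives

$$\|h\|_\infty\le C\big(\hat k(\omega/2)+\xi^{-1}\big)/\xi\le C(\lambda e^{-\omega}+\lambda^2).$$

From $G^*(b)\le2b_+$ we get $X(b)\le2b+2\lambda e^{-b/\lambda}+\|h\|_\infty$ for $b\ge0$. Bids above $v$ have nonpositive utility. For $0\le b\le v$ and $s=v/2-b$,

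$$W(v,b)\le\frac{v^2}2-2s^2+2\lambda e^{-b/\lambda}(b+2s)+\|h\|_\infty\le\frac{v^2}2+3\lambda^2+\|h\|_\infty.$$

Since $\int_0^1v^2/2\,dv=1/6$, this proves part 1. With $\zeta=0$, the same calculation shows that $\beta^*$ is an $O(\lambda^2)$-equilibrium of the smooth market.

**Deviations in the auction.** Let each value $v$ place a bid $b\in[0,1/2]$ with $\sin(\xi b)=1$ and $|b-v/2|\le2\pi/\xi$. Its utility is

$$(v-b)\Big(2b+\frac{\zeta(b)}\xi\Big)=\frac{v^2}2+\frac{v\,\zeta(v/2)}{2\xi}+O(\xi^{-2}).$$

Integrating over $v$ gives at least $1/6+c/\xi-C/\xi^2$. Hence $\tilde\ell(\beta)\ge c\lambda/\omega$ for small $\lambda$, which proves part 2. ∎
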